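# Zero-Detectability and LaSalle's Principle without Compactness: Exact Frequency Conditions for Nonlinear Contractive Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nonlinear contractive semiflows on Hilbert spaces with a bounded linear output, we ask when zero-detectability forces every trajectory with vanishing output to converge to zero. No compactness is assumed. We attach to each system a set of undetectable frequencies, which for linear systems is the set where the Hautus test fails. Let $E\subset\mathbb R$ be closed and symmetric. We prove that the implication holds for all odd systems with undetectable frequencies in $E$ if and only if $E$ supports no probability measure whose Fourier transform vanishes at infinity. LaSalle's invariance principle holds for all these systems if and only if $E$ is a weak Dirichlet set, which is a strictly stronger requirement. Without oddness, both criteria acquire exactly one further condition, $0\notin E$. As an application, we determine the frequency sets for which every semi-infinite oscillator chain is stabilized by every monotone Lipschitz damper on its first mass.

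## 1 Introduction

A system is zero-detectable if its trajectories with zero output converge to the origin. Stability proofs usually deliver less than a zero output, since a dissipation inequality only shows that the output tends to zero. One then needs the *vanishing output vanishing state* (VOVS) property, which asks that the state tend to zero whenever the output does. For bounded trajectories of a Lyapunov stable ordinary differential equation, LaSalle's invariance argument [4] closes the gap between the two notions.

**Vanishing outputs in infinite dimensions.** Chen, Mironchenko and Wirth [1] extended the theory of output-to-state stability (OSS) of Sontag and Wang [3] to nonlinear infinite-dimensional systems. They showed that OSS implies VOVS under a continuation assumption, that VOVS implies zero-detectability, and that neither implication can be reversed. Their zero-detectable system without the VOVS property, taken from [2], is a unitary group whose output decays by the Riemann–Lebesgue lemma.

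Zero-detectability is a unique continuation statement, and it is often the only one of these properties that can be checked. It is therefore natural to ask when it suffices, and whether nonlinear systems can defeat it by other mechanisms.

**Invariance principles without compactness.** For nonlinear contraction semigroups, the invariance principle of Dafermos and Slemrod [5] requires precompact trajectories. For linear semigroups, compactness can be replaced by smallness of the spectrum on the imaginary axis. Countable spectrum is the hypothesis of Arendt–Batty [6] and Lyubich–Vũ [7]. Spectrum of measure zero is the hypothesis of Sz.-Nagy and Foias [8] for Hilbert space contractions.

Without compactness, nonlinear ergodic theory gives weak convergence and convergence of means [10, 11, 12, 14]. It gives norm convergence for odd, asymptotically regular maps [13], and oddness cannot be dropped there [15]. For nonlinear damping feedback, strong stability is known under compactness assumptions or for feedback laws with a linear lower bound near zero; see [16, 17, 18, 19].

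**Contribution.** We study contractive systems on Hilbert spaces with a bounded linear output. To such a system $\Sigma$ we attach a set $\Lambda(\Sigma)\subset\mathbb R$ of *undetectable frequencies*, at which $\Sigma$ has almost harmonic trajectories with almost zero output. The definition uses only the flow and the output.

Our main result, Theorem 5.1, is summarized in Figure 1. Each statement on the left holds for all odd contractive systems with $\Lambda(\Sigma)\subset E$ exactly when $E$ belongs to the class of thin sets on the right.

$$
\begin{array}{ccc}
\text{trajectories with vanishing output are precompact} & \Longleftrightarrow & E\text{ is countable}\\
\Downarrow\quad\not\Uparrow & & \\
\text{LaSalle's invariance principle holds} & \Longleftrightarrow & E\text{ is a weak Dirichlet set}\\
\Downarrow\quad\not\Uparrow & & \\
\text{zero-detectability implies VOVS} & \Longleftrightarrow & E\text{ is a }U_0\text{-set}
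\end{array}
$$

*Figure 1. The three criteria, for closed symmetric $E$. Without oddness, add $0\notin E$ on the right.*

The first line marks the reach of compactness arguments. The other two lines are the main content of the paper. For linear systems, both statements hold exactly for $U_0$-sets, so the gap between them is a nonlinear phenomenon. A symmetrized middle-thirds Cantor set lies in this gap.

The proofs rest on a decomposition (Theorem 4.1), valid if $\Sigma$ is odd or $0\notin\Lambda(\Sigma)$. Every trajectory with vanishing output is the sum of two terms. One is an orbit of a linear isometry group in the kernel of the output map. The other converges weakly to zero and is asymptotically isometric to an orbit of the counterexample in [1], with Lebesgue measure replaced by another measure. In this sense that counterexample is the only obstruction in this class.

We also treat arbitrary continuous output maps (Theorem 5.6) and nonlinear damping feedback (Section 6).

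**Organization.** Section 2 introduces the systems and the thin sets. Section 3 constructs the spectral measure of a nonlinear trajectory, and Section 4 proves the decomposition. Section 5 contains the criteria and the counterexamples. Section 6 treats damping, and Section 7 discusses related work. Two auxiliary results are proved in the Appendix.

**Notation.** We write $\mathbb R_+=[0,\infty)$ and $a_+=\max\{a,0\}$, and $\rightharpoonup$ denotes weak convergence. Hilbert spaces are real. A complex space is given the real part of its inner product, and spectra refer to complexifications. A *weak limit point* of a curve is its weak limit along a sequence $t_n\to\infty$.

Measures are finite, nonnegative Borel measures on $\mathbb R$, and $\hat\nu(t)=\int e^{it\xi}\,d\nu(\xi)$. Sets and measures are *symmetric* if they are invariant under $\xi\mapsto-\xi$. For $\eta>0$ we use the Fejér pair

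$$
k_\eta(\xi):=\Big(1-\frac{|\xi|}{\eta}\Big)_+=\int_{\mathbb R}\psi_\eta(s)e^{is\xi}\,ds,\qquad \psi_\eta(s):=\frac{1-\cos\eta s}{\pi\eta s^2}. \tag{1}
$$

The function $\psi_\eta$ is positive almost everywhere and has integral one.

## 2 Problem setting

**Definition 2.1.** A *contractive system* $\Sigma=(X,Y,\phi,C)$ consists of a Hilbert space $X$, a normed space $Y$, a bounded linear operator $C:X\to Y$, and a map $\phi:\mathbb R_+\times X\to X$ such that, for all $x,z\in X$ and $t,s\ge0$:

1. $\phi(0,x)=x$, $\phi(t+s,x)=\phi(t,\phi(s,x))$, and $\phi(\cdot,x)$ is continuous;
2. $\phi(t,0)=0$;
3. $\|\phi(t,x)-\phi(t,z)\|\le\|x-z\|$.

The output is $y(t,x):=C\phi(t,x)$. The system is *odd* (*linear*) if every map $\phi(t,\cdot)$ is odd (linear).

**Remark 2.2.** These flows are exactly those generated by inclusions $\dot x\in-M(x)$ with a densely defined maximal monotone operator $M$ and $0\in M(0)$; see [20]. The notions below depend on the output only through its norm. They therefore also cover the output $\int_0^1|x(z)|\,dz$ of [1, Section 7] on $X=L^2(0,1)$, with $C$ the embedding into $L^1(0,1)$.

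A trajectory has *vanishing output* if $y(t,x)\to0$ as $t\to\infty$. The *LaSalle set* of $\Sigma$ is

$$
\mathcal M:=\{z\in X\mid \|\phi(t,z)\|=\|z\|\text{ and }y(t,z)=0\text{ for all }t\ge0\}.
$$

It is the largest forward invariant set on which the output is zero and the Lyapunov function $\|\cdot\|^2$ is conserved.

**Definition 2.3.** The system $\Sigma$

- is *zero-detectable* if $y(\cdot,x)\equiv0$ implies $\phi(t,x)\to0$;
- has the *VOVS property* if $y(t,x)\to0$ implies $\phi(t,x)\to0$;
- has the *LaSalle property* if $y(t,x)\to0$ implies $\operatorname{dist}(\phi(t,x),\mathcal M)\to0$.

Zero-detectability implies $\mathcal M=\{0\}$. For $C=0$, the LaSalle property is the conclusion of the classical invariance principle.

We now define the main concept of the paper.

**Definition 2.4.** A number $\lambda\in\mathbb R$ is an *undetectable frequency* of $\Sigma$ if, for all $\varepsilon,T>0$, there are $p\in X\setminus\{0\}$ and $q\in X$ with

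$$
\|\phi(t,p)-p\cos\lambda t-q\sin\lambda t\|+\|y(t,p)\|\le\varepsilon\|p\|,\qquad t\in[0,T]. \tag{2}
$$

The set of these numbers is symmetric and is denoted by $\Lambda(\Sigma)$.

For many systems, $\Lambda(\Sigma)$ can be located by linear spectral theory. The next result is proved in Appendix B.

**Proposition 2.5.** *Let $A$ generate a contraction $C_0$-semigroup on $X$. Let $F:X\to X$ be monotone and globally Lipschitz, and suppose that for some $L>0$*

$$
\|F(x)\|^2\le L\langle F(x),x\rangle,\qquad x\in X. \tag{3}
$$

*Then the mild solutions of $\dot x=Ax-F(x)$, $y=Cx$, form a contractive system, which is odd if $F$ is odd. Every $\lambda\in\Lambda(\Sigma)$ satisfies*

$$
\inf\{\|(i\lambda-A)z\|+\|Cz\|\mid z\in D(A),\ \|z\|=1\}=0, \tag{4}
$$

*where $z$ ranges over the complexification. In particular, $i\Lambda(\Sigma)\subset\sigma(A)$. If $F=0$, then $\Lambda(\Sigma)$ is exactly the set where (4) holds.*

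Condition (3) holds if $F=\nabla\Phi$ is $\ell$-Lipschitz and $\Phi\ge0$ is convex with $\Phi(0)=0$. Indeed, in that case $\|\nabla\Phi(x)\|^2\le2\ell\,\Phi(x)\le2\ell\langle\nabla\Phi(x),x\rangle$.

The following classes of sets come from the theory of trigonometric series [21, 22].

**Definition 2.6.** A measure $\nu$ is a *Rajchman measure* if $\hat\nu(t)\to0$ as $|t|\to\infty$. A closed set $E\subset\mathbb R$ is

- a *$U_0$-set* (set of extended uniqueness) if it supports no nonzero Rajchman measure;
- a *weak Dirichlet set* if $\limsup_{t\to\infty}|\hat\nu(t)|=\nu(\mathbb R)$ for every measure $\nu$ supported in $E$.

**Remark 2.7.** For closed sets,

$$
\text{countable}\ \Rightarrow\ \text{weak Dirichlet}\ \Rightarrow\ U_0\ \Rightarrow\ \text{Lebesgue null}.
$$

The following classical examples show that all three implications are strict. For $\theta\in(0,\frac12)$, let $E_\theta$ be the union of the central Cantor set in $[1,2]$ with contraction ratio $\theta$ and its mirror image.

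1. The set $\{\pm(1+\sum_{k\ge2}a_k/k!)\mid a_k\in\{0,1\}\}$ is uncountable. It is weak Dirichlet because $e^{2\pi i n!\xi}\to1$ uniformly on it.
2. $E_{1/3}$ is a $U_0$-set. Under a Rajchman probability measure, the law of $3^n\xi \bmod 1$ tends to the uniform law, whereas on $E_{1/3}$ these numbers avoid $(\frac13,\frac23)$. It is not weak Dirichlet, since the Cantor measure has $|\hat\nu(t)|=\prod_{k\ge1}|\cos(3^{-k}t)|\le2^{-1/2}$ for large $t$.
3. $E_{2/5}$ is null but is not a $U_0$-set. By Salem's theorem [23], the natural Cantor measure with ratio $\theta$ is Rajchman unless $1/\theta$ is a Pisot number, and $5/2$ is not an algebraic integer.

## 3 The spectral measure of a trajectory

In this section we fix a contractive system and a trajectory $x(t)=\phi(t,x_0)$, and we put $R:=\|x_0\|$. We show that the late-time geometry of $x$ is described by a measure on the frequency axis.

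**Lemma 3.1.** *There is a unique symmetric measure $\nu$, the* spectral measure *of $x$, such that*

$$
\hat\nu(s)=\lim_{t\to\infty}\langle x(t+s),x(t)\rangle,\qquad s\in\mathbb R.
$$

*Put $d(t,t'):=\langle x(t),x(t')\rangle-\hat\nu(t-t')$ and $\kappa(t):=\|x(t)\|^2-\hat\nu(0)$. Then $\kappa$ decreases to $0$, and:*

1. *$d(t,t')\to0$ as $t,t'\to\infty$ with $|t-t'|$ bounded;*
2. *$d(t,t')\le\kappa(\min\{t,t'\})$ for all $t,t'\ge0$;*
3. *if $\Sigma$ is odd, then $|d(t,t')|\le\kappa(\min\{t,t'\})$ for all $t,t'\ge0$.*

*Proof.* For $s\ge0$, both $\|x(t)\|$ and $\|x(t+s)-x(t)\|$ are nonincreasing in $t$. By polarization, $r(s):=\lim_t\langle x(t+s),x(t)\rangle$ exists for every $s\in\mathbb R$, and $r$ is even. Since

$$
\|x(t+s)-x(t+s')\|\le\|x(|s-s'|)-x_0\|,
$$

the functions $s\mapsto\langle x(t+s),x(t)\rangle$ are equicontinuous. Hence $r$ is continuous and the convergence is locally uniform. The matrices $(r(s_j-s_k))_{j,k}$ are limits of Gram matrices, so Bochner's theorem yields $\nu$. This also proves 1.

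Monotonicity of the distances gives

$$
\|x(t)-x(t')\|^2\ge2\hat\nu(0)-2\hat\nu(t-t').
$$

This says that $d(t,t')\le\frac12(\kappa(t)+\kappa(t'))$, which proves 2. If $\Sigma$ is odd, then $-x$ is a trajectory too, so $\|x(t+s)+x(t)\|$ is nonincreasing in $t$. The same computation then gives $-d(t,t')\le\frac12(\kappa(t)+\kappa(t'))$. ∎

For any symmetric measure $\nu$, let

$$
H_\nu:=\{f\in L^2(\nu;\mathbb C)\mid f(-\xi)=\overline{f(\xi)}\},\qquad e_t(\xi):=e^{it\xi},\qquad U(t)f:=e_tf.
$$

Then $H_\nu$ is a real Hilbert space with inner product $\int f\bar g\,d\nu$, and $U$ is a strongly continuous group of isometries. We have $\langle e_t,e_{t'}\rangle=\hat\nu(t-t')$. By uniqueness of Fourier transforms, the $e_t$ span a dense subspace of $H_\nu$.

For the spectral measure of $x$ we have $\|e_t\|\le R$, and Lemma 3.1(1) gives

$$
\Big\|\sum_{j=1}^nc_jx(\tau+s_j)\Big\|\ \longrightarrow\ \Big\|\sum_{j=1}^nc_je_{s_j}\Big\|\qquad(\tau\to\infty), \tag{5}
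$$

uniformly for real $c_j,s_j$ in bounded sets.

A contractive flow approximately preserves convex combinations of late points of a trajectory, but it need not preserve other linear combinations. So we need to know which functions can be formed with nonnegative coefficients.

**Lemma 3.2.** *Let $\mathcal C\subset H_\nu$ be the closed convex cone generated by $\{e_s\mid s\in\mathbb R\}$. Then $k_\eta\in\mathcal C$ for all $\eta>0$. If $0\notin\operatorname{supp}\nu$, then $\mathcal C=H_\nu$.*

*Proof.* By (1), $k_\eta=\int\psi_\eta(s)e_s\,ds\in\mathcal C$.

Let $0\notin\operatorname{supp}\nu$, and choose $\eta$ with $k_\eta=0$ in $H_\nu$. If $\mathcal C\ne H_\nu$, the separation theorem gives $f\neq0$ with $\langle f,e_s\rangle\ge0$ for all $s$. But

$$
\int\psi_\eta(s)\langle f,e_s\rangle\,ds=\langle f,k_\eta\rangle=0.
$$

Hence $\langle f,e_s\rangle=0$ for all $s$, and $f=0$. This is a contradiction. ∎

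The next result locates the spectral measure and removes the restriction on $|t-t'|$ from Lemma 3.1(1).

**Proposition 3.3.** *Assume that $\Sigma$ is odd or that $0\notin\Lambda(\Sigma)$, and let $x$ have vanishing output. Then $\operatorname{supp}\nu\subset\Lambda(\Sigma)$, and*

$$
\delta(\tau):=\sup_{t,t'\ge\tau}|d(t,t')|\ \longrightarrow\ 0\qquad(\tau\to\infty). \tag{6}
$$

*Proof.* **Step 1.** Let $\lambda\in\operatorname{supp}\nu$. We show that $\lambda\in\Lambda(\Sigma)$ in each of the following cases:

- (a) $\Sigma$ is odd;
- (b) $0\notin\operatorname{supp}\nu$;
- (c) $\lambda=0$.

By symmetry, assume $\lambda\ge0$. Fix $\varepsilon,T>0$. Put $s_*:=\pi/(2\lambda)$ if $\lambda>0$, and $s_*:=0$ otherwise. For $f\in H_\nu$, define

$$
N(f):=\max_{t\in[0,T]}\big\|(e_t-e_0\cos\lambda t-e_{s_*}\sin\lambda t)f\big\|.
$$

The multiplier in parentheses is bounded, is continuous in $(t,\xi)$, and vanishes at $\xi=\pm\lambda$. Hence, for small $\eta$, every nonzero $f$ that vanishes outside $I_\eta:=\{\xi\mid\big||\xi|-\lambda\big|\le\eta\}$ satisfies

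$$
N(f)<\varepsilon\|f\|. \tag{7}
$$

In cases (a) and (b), take for $f$ the indicator function of $I_\eta$. In case (c), take $f=k_\eta$. These functions are nonzero because $\lambda\in\operatorname{supp}\nu$. In cases (b) and (c) they belong to $\mathcal C$ by Lemma 3.2.

Condition (7) is open and is invariant under positive scaling. It is therefore satisfied by a finite sum

$$
f=\sum_jc_je_{s_j},\qquad\sum_j|c_j|=1,
$$

with nonzero real coefficients, all of them positive in cases (b) and (c).

For large $\tau$, put

$$
v_j(\tau):=\operatorname{sgn}(c_j)\,x(\tau+s_j),\qquad m(\tau):=\sum_j|c_j|v_j(\tau).
$$

Negative signs occur only when $\Sigma$ is odd, so in every case $\phi(t,v_j(\tau))=v_j(\tau+t)$. The distances $\|v_j(\tau)-v_k(\tau)\|$ are nonincreasing in $\tau$, so they converge. Lemma A.1 now gives

$$
\sup_{t\ge0}\|\phi(t,m(\tau))-m(\tau+t)\|\to0\qquad(\tau\to\infty).
$$

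By (5), $\|m(\tau)\|\to\|f\|>0$ and

$$
\max_{t\in[0,T]}\|m(\tau+t)-m(\tau)\cos\lambda t-m(\tau+s_*)\sin\lambda t\|\to N(f).
$$

Since the output of $x$ vanishes, $\sup_{t\ge0}\|Cm(\tau+t)\|\to0$. By (7), the pair $p=m(\tau)$, $q=m(\tau+s_*)$ satisfies (2) for large $\tau$. Thus $\lambda\in\Lambda(\Sigma)$.

**Step 2.** If $\Sigma$ is odd, both assertions follow from case (a) and Lemma 3.1(3).

Otherwise $0\notin\Lambda(\Sigma)$. Case (c) gives $0\notin\operatorname{supp}\nu$, and case (b) then gives $\operatorname{supp}\nu\subset\Lambda(\Sigma)$.

It remains to bound $d$ from below. Fix $\eta>0$. Since $-e_0\in\mathcal C$, there are finitely many $c_j\ge0$ and $s_j\in\mathbb R$ such that $g:=e_0+\sum_jc_je_{s_j}$ has norm at most $\eta$. By (5), for all $t\ge0$ and all large $t'$,

$$
d(t,t')+\sum_jc_jd(t,t'+s_j)=\Big\langle x(t),\,x(t')+\sum_jc_jx(t'+s_j)\Big\rangle-\langle e_t,U(t')g\rangle\ge-3\eta R.
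$$

By Lemma 3.1(2), $d(t,t'+s_j)\le\kappa(\min\{t,t'+s_j\})$. Hence $\liminf_{t,t'\to\infty}d(t,t')\ge-3\eta R$. As $\eta$ is arbitrary, this and Lemma 3.1(2) prove (6). ∎

We will also use (6) in the form

$$
\big|\,\|x(t)-x(t')\|^2-\|e_t-e_{t'}\|^2\big|\le4\delta(\tau),\qquad t,t'\ge\tau. \tag{8}
$$

## 4 Decomposition of trajectories with vanishing output

By (8), the whole tail of a nonlinear trajectory is almost isometric to the tail of the linear orbit $(e_t)$. We now use this to split the trajectory itself.

**Theorem 4.1 (Decomposition theorem).** *Let $\Sigma$ be a contractive system that is odd or satisfies $0\notin\Lambda(\Sigma)$. Let $x$ be a trajectory with vanishing output, and let $X_0$ be the closed linear span of its weak limit points. Then $x=v+w$, and the following hold.*

1. *$X_0\subset\ker C$, and $v$ is an orbit of a strongly continuous group of linear isometries of $X_0$.*
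2. *$w(t)\rightharpoonup0$, and there is a Rajchman measure $\mu$ with $\operatorname{supp}\mu\subset\Lambda(\Sigma)$ such that*
$$
\langle w(t),w(t')\rangle-\hat\mu(t-t')\to0\qquad(t,t'\to\infty).
$$
3. *Every weak limit point of $x$ belongs to $\mathcal M$.*

*Proof.* **Step 1: Construction of $v$.** Let $\nu$ be the spectral measure of $x$, and let $\Omega\subset H_\nu\times X$ be the set of weak limit points of the bounded curve $(e_t,x(t))$. By (6),

$$
|\langle x(t),z\rangle-\langle e_t,a\rangle|\le\delta(t),\qquad(a,z)\in\Omega,\ t\ge0. \tag{9}
$$

A second passage to the limit gives $\langle z,z'\rangle=\langle a,a'\rangle$ for all $(a,z),(a',z')\in\Omega$.

Let $\Omega_1$ be the projection of $\Omega$ to $H_\nu$, and let $H_0$ be its closed linear span. By weak sequential compactness, the two projections of $\Omega$ are the full sets of weak limit points of $(e_t)$ and of $x$. Hence $a\mapsto z$ extends to a linear isometry $W$ of $H_0$ onto $X_0$. Moreover, $\Omega_1$ is invariant under $U(s)$ for all $s\in\mathbb R$, so the orthogonal projection $P$ onto $H_0$ commutes with $U$. Put

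$$
v(t):=WPe_t,\qquad w(t):=x(t)-v(t).
$$

Then $v$ is an orbit of the group $WU(t)W^{-1}$. Since $C$ is weakly continuous and $Cx(t)\to0$, we have $X_0\subset\ker C$. This proves 1.

**Step 2: The remainder.** If $(e_{t_n},x(t_n))\rightharpoonup(a,z)$ with $t_n\to\infty$, then $w(t_n)\rightharpoonup z-WPa=0$. Every sequence tending to infinity has such a subsequence, so $w(t)\rightharpoonup0$.

Put $f:=(I-P)e_0$ and $\mu:=|f|^2\nu$. Then $\operatorname{supp}\mu\subset\Lambda(\Sigma)$ by Proposition 3.3, and

$$
\hat\mu(t)=\langle U(t)f,f\rangle=\langle e_t,f\rangle.
$$

This tends to zero because $f$ is orthogonal to all weak limit points of $(e_t)$. So $\mu$ is a Rajchman measure.

Given $\eta>0$, choose finitely many $a_j\in\Omega_1$ and $c_j\in\mathbb R$ with $\|Pe_0-\sum_jc_ja_j\|\le\eta$. For every $s$, the vector $Pe_s$ is then within $\eta$ of $\sum_jc_jU(s)a_j$, and $U(s)a_j\in\Omega_1$. By (9),

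$$
\sup_{s\in\mathbb R}|\langle x(t),WPe_s\rangle-\langle e_t,Pe_s\rangle|\le\delta(t)\sum_j|c_j|+2\eta R.
$$

Thus the left side tends to zero as $t\to\infty$. Expanding the inner product, we get for $t,t'\to\infty$

$$
\langle w(t),w(t')\rangle=\langle e_t,e_{t'}\rangle-\langle Pe_t,Pe_{t'}\rangle+o(1)=\hat\mu(t-t')+o(1).
$$

**Step 3: Weak limit points.** Let $(e_{t_n},x(t_n))\rightharpoonup(a,z)$ with $t_n\uparrow\infty$, and fix $s\ge0$. Since $w(t)\rightharpoonup0$, we have $x(t_n+s)\rightharpoonup WU(s)a$. By Mazur's lemma in $X\times X$, there are finitely supported convex weights $(\alpha^N_n)_{n\ge N}$ with

$$
m_N:=\sum_n\alpha_n^Nx(t_n)\to z,\qquad m_N':=\sum_n\alpha_n^Nx(t_n+s)\to WU(s)a.
$$

By (8), a time shift by $s$ changes $\|x(t_n)-x(t_k)\|^2$ by at most $8\delta(t_N)$ for $n,k\ge N$. Lemma A.1 gives $\|\phi(s,m_N)-m_N'\|^2\le4\delta(t_N)$. Letting $N\to\infty$, we obtain

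$$
\phi(s,z)=WU(s)a.
$$

This vector has norm $\|z\|$ and lies in $\ker C$. Hence $z\in\mathcal M$. ∎

**Corollary 4.2.** *Let $\Sigma$ be a contractive system that is odd or satisfies $0\notin\Lambda(\Sigma)$. If $\Lambda(\Sigma)$ is contained in a $U_0$-set, the following are equivalent:*

1. *$\Sigma$ has the VOVS property;*
2. *$\Sigma$ is zero-detectable;*
3. *$\mathcal M=\{0\}$.*

*Moreover, every linear contractive system with $\Lambda(\Sigma)$ contained in a $U_0$-set has the LaSalle property.*

*Proof.* Clearly 1 ⇒ 2 ⇒ 3. For a trajectory $x$ with vanishing output, the measure $\mu$ in Theorem 4.1 is zero. Hence $\|x(t)-v(t)\|\to0$. If $\mathcal M=\{0\}$, then $X_0=\{0\}$, so $x(t)\to0$.

If $\phi(t,\cdot)=T(t)$ is linear, then $\mathcal M$ is the intersection of the kernels of $I-T(t)^*T(t)$ and $CT(t)$ over $t\ge0$. It is thus a closed subspace, and $v(t)\in X_0\subset\mathcal M$. ∎

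For nonlinear systems $\mathcal M$ need not be a subspace, and $v$ need not be a trajectory. To reach $\mathcal M$, we need a stronger property of the spectral measure.

**Proposition 4.3.** *In the setting of Theorem 4.1, let $\nu$ be the spectral measure of $x$.*

1. *If $\limsup_{t\to\infty}|\hat\nu(t)|=\nu(\mathbb R)$, there are $z\in\mathcal M$ and $t_n\to\infty$ with*
$$
x(t_n)\to z\qquad\text{and}\qquad\|x(t)-\phi(t,z)\|\to0.
$$
2. *The trajectory $x$ is precompact if and only if $\nu$ is purely atomic.*

*Proof.* 1. Since $\hat\nu$ is real, there are $s_n\to\infty$ and a fixed sign with $\hat\nu(s_n)\to\pm\hat\nu(0)$. Then $e_{s_n}\to\pm e_0$ in $H_\nu$, so $e_{t_n}\to e_0$ for $t_n:=2s_n$. By (8), $(x(t_n))$ is a Cauchy sequence. Its limit $z$ belongs to $\mathcal M$ by Theorem 4.1. Using (8) again,

$$
\|x(t)-\phi(t,z)\|^2=\lim_{n\to\infty}\|x(t)-x(t+t_n)\|^2\le4\delta(t)\to0.
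$$

2. Both curves are continuous, so (8) shows that $x(\mathbb R_+)$ is totally bounded if and only if $\{e_t\mid t\ge0\}$ is. The latter holds if and only if $\nu$ is purely atomic, by the classical description of precompact orbits of unitary groups. ∎

## 5 Frequency criteria for the VOVS and LaSalle properties

For a closed symmetric set $E\subset\mathbb R$, let $\mathcal S(E)$ be the class of contractive systems with $\Lambda(\Sigma)\subset E$. Let $\mathcal S_{\rm odd}(E)$ be the subclass of odd systems.

**Theorem 5.1 (Frequency criteria).** *Let $E\subset\mathbb R$ be closed and symmetric.*

1. *Every zero-detectable system in $\mathcal S_{\rm odd}(E)$ has the VOVS property if and only if $E$ is a $U_0$-set.*
2. *Every system in $\mathcal S_{\rm odd}(E)$ has the LaSalle property if and only if $E$ is a weak Dirichlet set. In that case, each trajectory with vanishing output is asymptotic in norm to a single trajectory in $\mathcal M$.*
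3. *In every system in $\mathcal S_{\rm odd}(E)$ all trajectories with vanishing output are precompact if and only if $E$ is countable.*

*The three statements remain true with $\mathcal S(E)$ in place of $\mathcal S_{\rm odd}(E)$, provided $0\notin E$ is added to each condition on $E$.*

*Proof.* For both classes, sufficiency in 1 is Corollary 4.2. Sufficiency in 2 and 3 follows from Proposition 4.3, because spectral measures of trajectories with vanishing output are supported in $E$ by Proposition 3.3. Necessity is shown below: for 1 and 3 in Proposition 5.2, for 2 in Proposition 5.4, and for the condition $0\notin E$ in Proposition 5.5. ∎

The counterexamples use the following reduction. For a probability measure $\nu$, put

$$
c(\nu):=\limsup_{t\to\infty}|\hat\nu(t)|.
$$

If $E$ supports a probability measure with $c(\nu)<1$, or with $c(\nu)=0$, then it supports a symmetric, compactly supported one with the same property. Indeed, by (1) the transform of $k_\eta\nu$ is $\psi_\eta*\hat\nu$, whose modulus has upper limit at most $c(\nu)$. The mass of $k_\eta\nu$ tends to one as $\eta\to\infty$. Take $\eta$ large, normalize, and average with the mirror image.

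For a symmetric, compactly supported measure $\nu$, let $A_\nu$ be multiplication by $i\xi$ on $H_\nu$. This operator is bounded and skew-adjoint, generates $U$, and has spectrum $i\operatorname{supp}\nu$.

### *5.1 Linear counterexamples*

**Proposition 5.2.** *If $E$ is not a $U_0$-set, then $\mathcal S_{\rm odd}(E)$ contains a zero-detectable linear system with scalar output that lacks the VOVS property. If $E$ is uncountable, it contains a linear system with a non-precompact trajectory with zero output.*

*Proof.* Let $\nu$ be a symmetric, compactly supported Rajchman probability measure on $E$. Consider $\dot f=A_\nu f$, $y=\langle f,e_0\rangle$. By Proposition 2.5, this system belongs to $\mathcal S_{\rm odd}(E)$.

The output $y(t,f)=\int e^{it\xi}f\,d\nu$ extends to an entire function of $t$. If it vanishes on $\mathbb R_+$, it vanishes on $\mathbb R$, and $f=0$. So the system is zero-detectable. The trajectory $e_t$ has norm one and output $\hat\nu(t)\to0$.

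An uncountable $E$ supports a symmetric, compactly supported probability measure $\nu$ without atoms. For $\dot f=A_\nu f$, $y=0$, the trajectory $e_t$ has spectral measure $\nu$. It is not precompact by Proposition 4.3. ∎

The first system is the example of [1, Section 6.2] with a different measure. It also lacks the LaSalle property, since $\mathcal M=\{0\}$. Together with Corollary 4.2, this shows that all *linear* systems in $\mathcal S(E)$ have the LaSalle property exactly when $E$ is a $U_0$-set.

### *5.2 The LaSalle property requires a weak Dirichlet set*

The following comparison estimate will also be used in Section 6.

**Lemma 5.3.** *Let $A$ be bounded and skew-adjoint, and let $\Phi:X\to\mathbb R_+$ be convex with Lipschitz gradient. Let $x_*$ solve $\dot x_*=Ax_*$. For $\tau\ge0$, the solution of $\dot x=Ax-\nabla\Phi(x)$, $x(0)=x_*(\tau)$, satisfies*

$$
\|x(t)-x_*(\tau+t)\|^2\le2\int_\tau^\infty\Phi(x_*(s))\,ds,\qquad t\ge0.
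$$

*Proof.* By skew-adjointness and convexity,

$$
\frac12\frac{d}{dt}\|x(t)-x_*(\tau+t)\|^2=\langle\nabla\Phi(x(t)),x_*(\tau+t)-x(t)\rangle\le\Phi(x_*(\tau+t))-\Phi(x(t)).
$$

Drop the last term and integrate. ∎

**Proposition 5.4.** *If $E$ is not a weak Dirichlet set, then $\mathcal S_{\rm odd}(E)$ contains a system with a globally Lipschitz vector field and $C=0$ in which some trajectory stays at a positive distance from $\mathcal M$.*

*Proof.* Choose a symmetric, compactly supported probability measure $\nu$ on $E$ with $c:=c(\nu)<1$, and let $X=H_\nu$. If $e_{t_n}\rightharpoonup a$ with $t_n\to\infty$, then

$$
\|a\|^2=\lim_{m\to\infty}\lim_{n\to\infty}\hat\nu(t_n-t_m)\le c. \tag{10}
$$

Fix $\rho\in(\sqrt c,1)$. Since $X$ is separable, there are finite-rank orthogonal projections $P_j$ increasing to the identity. Put $Q_j:=\{x\mid\|P_jx\|\le\rho\}$. By (10) and compactness of $P_j$, there is $T_j\ge0$ with $e_t\in Q_j$ for all $t\ge T_j$. Define

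$$
\Phi(x):=\frac12\sum_{j\ge1}\frac{2^{-j}}{1+T_j}\operatorname{dist}(x,Q_j)^2.
$$

The sets $Q_j$ are closed, convex and symmetric. Hence $\Phi$ is convex and even, and its gradient is $1$-Lipschitz. Furthermore,

$$
\Phi(x)=0\iff\|x\|\le\rho,\qquad\int_0^\infty\Phi(e_t)\,dt\le\frac12.
$$

By Proposition 2.5, the system $\dot x=A_\nu x-\nabla\Phi(x)$, $y=0$, belongs to $\mathcal S_{\rm odd}(E)$. Along its trajectories,

$$
\frac12\frac{d}{dt}\|x\|^2=-\langle\nabla\Phi(x),x\rangle\le-\Phi(x).
$$

So $\mathcal M$ is contained in the closed ball of radius $\rho$. By Lemma 5.3 with $x_*(t)=e_t$, for large $\tau$ the trajectory starting at $e_\tau$ has norm at least $(1+\rho)/2$ at all times. ∎

### *5.3 Without oddness, the zero frequency must be excluded*

Following an idea of Genel and Lindenstrauss [15], we prescribe one trajectory and then extend the vector field. We use Kirszbraun's theorem: a nonexpansive map from a subset of a Hilbert space $X$ into $X$ has a nonexpansive extension to $X$ [24, Chapter 1].

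**Proposition 5.5.** *There is a zero-detectable system in $\mathcal S(\{0\})$ with a trajectory $x$ such that $Cx(t)\to0$, $x(t)\rightharpoonup0$, and $\|x(t)\|\ge1$ for all $t$. This trajectory is not precompact, and the system has neither the VOVS nor the LaSalle property.*

*Proof.* Let $\gamma(\theta):=\pi^{-1/4}e^{-(\cdot-\theta)^2/2}\in L^2(\mathbb R)$. Then $\langle\gamma(\theta),\gamma(\theta')\rangle=e^{-(\theta-\theta')^2/4}$. Differentiation gives

$$
\|\gamma'\|^2=\tfrac12,\qquad\|\gamma''\|^2=\tfrac34,\qquad\langle\gamma',\gamma''\rangle=0.
$$

For $t\ge1$ put $G(t):=\gamma(\log t)$, so that $\|\dot G(t)\|^2=\frac12t^{-2}$ and $\|\ddot G(t)\|^2=\frac54t^{-4}$. In $X=L^2(\mathbb R)\times\mathbb R$, define

$$
\zeta(t):=(G(t),t^{-1/2}),\qquad F(\zeta(t)):=-\dot\zeta(t),\qquad F(0):=0.
$$

We claim that, on its domain, $F$ satisfies

$$
\|F(u)-F(u')\|^2\le5\langle F(u)-F(u'),u-u'\rangle. \tag{11}
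$$

Let $u=\zeta(t)$, $u'=\zeta(t')$, $a=t^{-1/2}$ and $b=(t')^{-1/2}$. The distance $\|G(t+s)-G(t'+s)\|$ is nonincreasing in $s$, because $|\log(t+s)-\log(t'+s)|$ is. So the first component contributes a nonnegative amount to the inner product in (11), and

$$
\langle F(u)-F(u'),u-u'\rangle\ge\tfrac12(a^3-b^3)(a-b)\ge\tfrac38(a^2-b^2)^2.
$$

Integrating $\ddot G$ and using $|a^3-b^3|\le\frac32|a^2-b^2|$ for $a,b\in(0,1]$, we also get

$$
\|F(u)-F(u')\|^2\le\big(\tfrac54+\tfrac9{16}\big)(a^2-b^2)^2.
$$

These two bounds give (11). For $u'=0$, we have $\langle F(u),u\rangle=\frac12a^4$ and $\|F(u)\|^2\le\frac34a^4$, so (11) holds again.

Inequality (11) says exactly that $I-\frac25F$ is nonexpansive. By Kirszbraun's theorem, $F$ extends to $X$ with (11) preserved. The extension is monotone and Lipschitz, and it satisfies (3).

Let $C:X\to X$ be compact and injective. By Proposition 2.5 with $A=0$, the system $\dot x=-F(x)$, $y=Cx$, belongs to $\mathcal S(\{0\})$. It is zero-detectable because $C$ is injective. The trajectory $x(t)=\zeta(1+t)$ tends weakly to zero and has norm at least one. Its output vanishes because $C$ is compact. ∎

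### *5.4 Nonlinear output maps*

The framework of [1] allows any continuous output map $h:X\to Y$. Zero-detectability and VOVS are then defined as above, with $y(t,x)=h(\phi(t,x))$. For such outputs the dividing line moves from $U_0$-sets to weak Dirichlet sets.

For a contractive flow $\phi$, let $\Lambda_0(\phi)$ denote the set of Definition 2.4 with $C=0$.

**Theorem 5.6.** *For a closed symmetric set $E\subset\mathbb R$, the following are equivalent.*

1. *For every odd contractive flow $\phi$ with $\Lambda_0(\phi)\subset E$ and every continuous output map $h$, zero-detectability implies VOVS.*
2. *$E$ is a weak Dirichlet set.*

*The equivalence remains true if "odd" is deleted from 1 and $0\notin E$ is added to 2.*

*Proof.* 2 ⇒ 1. Let $h(x(t))\to0$. Apply Propositions 3.3 and 4.3 with $C=0$. They give $t_n\to\infty$ and $z$ such that $x(t_n)\to z$ and $\|x(t)-\phi(t,z)\|\to0$. By continuity,

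$$
h(\phi(t,z))=\lim_{n\to\infty}h(x(t+t_n))=0,\qquad t\ge0.
$$

Zero-detectability gives $\phi(t,z)\to0$, and so $x(t)\to0$. The same argument applies without oddness when $0\notin E$.

1 ⇒ 2. Suppose $E$ is not weak Dirichlet, and take $\nu$ as in the proof of Proposition 5.4. Equip the flow $U$ on $H_\nu$ with the Lipschitz output

$$
h(f):=\min\Big\{\|f\|,\ \inf_{t\ge0}\Big(\|f-e_t\|+\frac1{1+t}\Big)\Big\}.
$$

By (10), the unit vectors $e_t$ have no norm limit along any sequence $t_n\to\infty$. Hence $h(f)=0$ only for $f=0$, and the system is zero-detectable. But $h(e_t)\to0$, so VOVS fails.

Finally, the flow in Proposition 5.5 has $\Lambda_0(\phi)\subset\{0\}$ by Proposition 2.5. So $0\notin E$ is necessary without oddness. ∎

## 6 Stabilization of an oscillator chain by a nonlinear damper

We first apply the theory to a general linear plant with collocated nonlinear feedback. Let $Z$ be a Hilbert space.

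**Definition 6.1.** A *damper* is a monotone, globally Lipschitz map $g:Z\to Z$ such that $g(u)\ne0$ for $u\ne0$ and, for some $L>0$, $\|g(u)\|^2\le L\langle g(u),u\rangle$ for all $u$.

For $Z=\mathbb R$, the dampers are the nondecreasing Lipschitz functions with $ug(u)>0$ for $u\neq0$. They may saturate, and they may be arbitrarily flat at zero.

**Corollary 6.2.** *Let $A$ generate a contraction $C_0$-semigroup on $X$, and let $B:Z\to X$ be bounded. Assume that $\dot x=Ax$, $y=B^*x$, is zero-detectable and that $E:=\{\lambda\in\mathbb R\mid i\lambda\in\sigma(A)\}$ is a $U_0$-set. Let $g$ be a damper, and assume that $g$ is odd or $0\notin E$. Then every mild solution of*

$$
\dot x=Ax-Bg(B^*x) \tag{12}
$$

*converges to zero in norm.*

*Proof.* Proposition 2.5 applies with $F(x)=Bg(B^*x)$ and $C=0$, so $\Lambda(\Sigma)\subset E$. Along a trajectory of constant norm, inequality (14) in Appendix B forces $\langle g(B^*x),B^*x\rangle\equiv0$. Hence $g(B^*x)\equiv0$ and $B^*x\equiv0$. Such a trajectory solves $\dot x=Ax$ with zero output, so it tends to zero. Thus $\mathcal M=\{0\}$. Since $C=0$, all trajectories have vanishing output, and Corollary 4.2 completes the proof. ∎

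Now consider a semi-infinite chain of oscillators with a scalar damper on the first mass:

$$
\ddot q+Kq+g(\dot q_1)\,b=0,\qquad q(t)\in\ell^2(\mathbb N). \tag{13}
$$

Here $b=(1,0,0,\dots)$. The *stiffness matrix* $K$ is bounded, symmetric, tridiagonal and uniformly positive definite, with nonzero off-diagonal entries.

**Proposition 6.3.** *Let $E$ be compact and symmetric with $0\notin E$. The following are equivalent.*

1. *For every stiffness matrix with $\sigma(K^{1/2})\subset E$ and every scalar damper $g$, the energy of every solution of (13) tends to zero.*
2. *$E$ is a $U_0$-set.*

*Proof.* With $x=(K^{1/2}q,\dot q)$, equation (13) takes the form (12), where

$$
A=\begin{pmatrix}0&K^{1/2}\\-K^{1/2}&0\end{pmatrix},\qquad Bu=(0,ub).
$$

The energy is $\frac12\|x\|^2$, and $\sigma(A)=\pm i\sigma(K^{1/2})$.

2 ⇒ 1. Suppose $\dot q_1\equiv0$ for a solution of $\ddot q+Kq=0$. The velocity $\dot q$ solves the same equation, whose $n$-th row gives $\dot q_{n+1}\equiv0$ by induction. Hence $\dot q\equiv0$, $Kq=0$, and $q=0$. So the undamped chain is zero-detectable, and Corollary 6.2 applies.

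1 ⇒ 2. Suppose $E$ supports a symmetric Rajchman probability measure $\nu$. Its image under $\xi\mapsto\xi^2$ has compact infinite support in $(0,\infty)$. Every such probability measure is the spectral measure at $b$ of a stiffness matrix $K$, whose spectrum is the support of that measure [25, Chapter 2].

For this $K$, the undamped solution $x_*$ with $q(0)=0$ and $\dot q(0)=b$ has norm one, and

$$
B^*x_*(t)=\langle\cos(tK^{1/2})b,b\rangle=\hat\nu(t)\to0.
$$

Choose $T_j\ge0$ with $|\hat\nu(t)|\le1/j$ for $t\ge T_j$, and put

$$
\Psi(u):=\frac12\sum_{j\ge1}\frac{2^{-j}}{1+T_j}\Big(|u|-\frac1j\Big)_+^2,\qquad g:=\Psi'.
$$

Then $g$ is an odd damper, and $\int_0^\infty\Psi(B^*x_*(t))\,dt<\infty$. Lemma 5.3 with $\Phi=\Psi\circ B^*$ gives a solution of (13) with $\|x(t)\|\ge\frac12$ for all $t$. ∎

**Remark 6.4.** Linear dampers $g(u)=ku$, $k>0$, stabilize (13) whenever $\sigma(K^{1/2})$ is Lebesgue null. This follows from the theorem of Sz.-Nagy and Foias [8]: a Hilbert space contraction semigroup with no unitary part is strongly stable if its generator's spectrum meets $i\mathbb R$ in a null set. There is no unitary part because $\mathcal M=\{0\}$. Imaginary spectral points of the closed-loop generator are approximate eigenvalues, so they lie in $i\Lambda(\Sigma)\subset\sigma(A)$ by Proposition 2.5.

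Linear feedback therefore does not distinguish between the Cantor sets of Remark 2.7, while nonlinear feedback does. Every chain with frequencies in $E_{1/3}$ is stabilized by every damper. Some chain with frequencies in $E_{2/5}$ is stabilized by every linear damper but not by every odd damper.

## 7 Discussion and outlook

**Comparison with nonlinear ergodic theory.** Several ingredients of Section 3 are classical. Uniform convergence of correlations for odd contractions, as in Lemma 3.1(3), underlies the strong ergodic theorems of Baillon [10] and Brézis–Browder [11]. Bruck [12] used the asymptotically affine behavior of contractions to study weak limit sets. Ruess and Summers [14] obtained weak almost periodicity of orbits, which isolates their almost periodic part.

The new steps here are the localization of the spectral measure in $\Lambda(\Sigma)$, the replacement of oddness by $0\notin\Lambda(\Sigma)$, and the treatment of the continuous part of the measure. The convergence theorem of [13] corresponds to spectral measures concentrated at zero. Theorem 5.1(3) is the part closest to [5, 6, 7, 14].

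**Relation to linear theory and to OSS.** Theorem 4.1 is a nonlinear counterpart of Foguel's splitting of a Hilbert space contraction into a unitary and a weakly stable part [9].

Suppose a contractive system satisfies an exponential OSS estimate with linear gain,

$$
\|\phi(t,x)\|\le Me^{-\omega t}\|x\|+k\max_{s\le t}\|y(s,x)\|.
$$

Then $\Lambda(\Sigma)=\emptyset$. Indeed, take $T$ with $\lambda T\in2\pi\mathbb Z$ and $Me^{-\omega T}\le\frac12$. Then (2) would give $1-\varepsilon\le\frac12+k\varepsilon$ for every $\varepsilon>0$.

The two counterexamples in [1, Section 6] are linear and contractive. The first has $\Lambda(\Sigma)=\{0\}$, which excludes such an estimate but still lets zero-detectability imply VOVS. The second has $\Lambda(\Sigma)=[-1,1]$, which is not a $U_0$-set.

**Scope and open questions.** The criteria are exact for the class of systems with a given frequency set. An individual system may have the VOVS or LaSalle property although $\Lambda(\Sigma)$ is large. The proofs use both contractivity and the Hilbert structure, and we do not treat flows that contract a Banach space norm. We also leave open the exact class of frequency sets for one fixed nonlinear damper, such as a damper that is cubic near zero.

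## Appendix

### A Convex combinations under a nonexpansive map

The following inequality goes back to Zarantonello [26].

**Lemma A.1.** *Let $S:X\to X$ be nonexpansive, and let $m=\sum_j\alpha_jv_j$ be a finite convex combination. Then*

$$
\Big\|Sm-\sum_j\alpha_jSv_j\Big\|^2\le\frac12\sum_{j,k}\alpha_j\alpha_k\big(\|v_j-v_k\|^2-\|Sv_j-Sv_k\|^2\big).
$$

*Proof.* For any vectors $u$ and $u_j$,

$$
\sum_j\alpha_j\|u-u_j\|^2=\Big\|u-\sum_j\alpha_ju_j\Big\|^2+\frac12\sum_{j,k}\alpha_j\alpha_k\|u_j-u_k\|^2.
$$

Apply this identity to $(Sm,Sv_j)$ and to $(m,v_j)$, and use $\|Sm-Sv_j\|\le\|m-v_j\|$. ∎

### B Undetectable frequencies of semilinear systems

*Proof of Proposition 2.5.* Mild solutions exist globally and are unique because $F$ is globally Lipschitz. Uniqueness shows that the flow is odd when $F$ is odd. By (3), $F(0)=0$.

For continuous $f$, a mild solution of $\dot x=Ax+f$ satisfies

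$$
\|x(t)\|^2\le\|x(0)\|^2+2\int_0^t\langle f(s),x(s)\rangle\,ds. \tag{14}
$$

For classical solutions this follows from dissipativity of $A$, and it extends by approximation. Applied to the difference of two solutions, (14) and monotonicity of $F$ give contractivity.

Let $\lambda\in\Lambda(\Sigma)$. Put $T=2\pi/|\lambda|$ if $\lambda\ne0$, and $T=1$ otherwise. For $\varepsilon\in(0,\frac12)$, take $p,q$ as in (2), and let $x=\phi(\cdot,p)$. Then $\|x(T)-p\|\le\varepsilon\|p\|$. By (3) and (14),

$$
\int_0^T\|F(x(t))\|^2dt\le\frac L2\big(\|p\|^2-\|x(T)\|^2\big)\le L\varepsilon\|p\|^2.
$$

Put $z:=\int_0^Te^{-i\lambda t}x(t)\,dt$. The integrated form of the equation for $e^{-i\lambda t}x(t)$ shows that $z\in D(A)$ and

$$
(A-i\lambda)z=x(T)-p+\int_0^Te^{-i\lambda t}F(x(t))\,dt.
$$

Hence $\|(A-i\lambda)z\|\le(\varepsilon+\sqrt{TL\varepsilon})\|p\|$. The real and imaginary parts of $Cz$ have norm at most $T\varepsilon\|p\|$. The vector $\operatorname{Re}z$ is within $T\varepsilon\|p\|$ of $\frac T2p$ if $\lambda\ne0$, and of $Tp$ if $\lambda=0$. Thus $\|z\|\ge T(\frac12-\varepsilon)\|p\|$. Letting $\varepsilon\to0$ proves (4).

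Conversely, let $F=0$ and assume (4). Take a unit vector $z\in D(A)$ for which both terms in (4) are small. After multiplying by $i$ if necessary, $\|\operatorname{Re}z\|^2\ge\frac12$. Since $\|e^{tA}z-e^{i\lambda t}z\|\le t\|(A-i\lambda)z\|$, the pair $p=\operatorname{Re}z$, $q=-\operatorname{Im}z$ satisfies (2). ∎
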